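# Tight Optimality Bounds and an Approximation Algorithm for the Low-Rank Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank mechanism (LRM) answers a batch of linear queries under $\epsilon$-differential privacy by decomposing the workload as $W=BL$ and adding Laplace noise to the queries in $L$. Yuan et al. showed that the best decomposition is within a factor $O(\kappa^2n/s)$ of the best private mechanism. Here $n$ is the domain size, and $s$ and $\kappa$ are the rank and condition number of $W$. Their solver, however, is only shown to approach a stationary point. We determine the worst-case factor as a function of $n$ and $s$: for $\epsilon\le1$ it is $\Theta(t/\log t)$, where $t=\min\{s,\lceil\sqrt n\rceil\}$. A deterministic polynomial-time algorithm attains this bound on every workload. The same algorithm approximates the global optimum of the non-convex decomposition program within $O(t^{2/3})$. We also prove that approximating this optimum within some constant factor is NP-hard.

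## 1. Introduction

Differential privacy [DMNS06] protects individuals by randomizing the statistics computed from their records. For a batch of linear counting queries, the loss in accuracy depends on which queries receive the noise. Take $q_1=x_1+x_2$ and $q_2=2x_1+2x_2$. Perturbing the two answers gives total squared error $36/\epsilon^2$, and perturbing the two counts gives $20/\epsilon^2$. Perturbing $x_1+x_2$ once and deriving both answers from it gives $10/\epsilon^2$.

The matrix mechanism [LHR+10] and the low-rank mechanism of Yuan et al. [YZW+15] turn this choice into an optimization program over decompositions $W=BL$. Yuan et al. prove that an optimal solution is within $O(\kappa^2n/s)$ of every $\epsilon$-differentially private mechanism. They also give a solver whose accumulation points satisfy the KKT conditions, under assumptions on its iterates. Two questions remain. How far can the best decomposition be from the best mechanism? How good a decomposition can be found efficiently?

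Later work yields the factor $O(t)$ for both questions, where $t=\min\{s,\lceil\sqrt n\rceil\}$ (see Section 2.2). We know of no better bound in terms of $n$ and $s$, and of no polynomial lower bound. This paper settles the first question up to constants and improves the exponent for the second.

1. A polynomial-time algorithm finds a decomposition whose error is within $O(\min\{t/\log t,\ \kappa n/s\})$ of the best $\epsilon$-differentially private mechanism (Theorem 5.5(i)).
2. The factor $t/\log t$ cannot be improved, even with unlimited computation and any number of intermediate queries (Theorem 6.3).
3. The same output is within $O(t^{2/3})$ of the best decomposition (Theorem 5.5(ii)).
4. The decomposition program has no polynomial-time approximation scheme unless P = NP (Theorem 4.5).

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 states the program and proves its hardness. Section 5 presents and analyzes the algorithm. Section 6 proves the matching lower bound, and Section 7 concludes.

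## 2. Related Work

Section 2.1 covers general mechanisms, Section 2.2 covers mechanisms based on decompositions, and Section 2.3 credits the techniques we borrow.

### 2.1 Differential Privacy Mechanisms

Hardt and Talwar [HT10] related the optimal error for linear queries to convex geometry. Building on their work, Bhaskara et al. [BDKT12] gave an $\epsilon$-differentially private mechanism within $O(\log^2m)$ of the optimal squared error for $m$ queries. Nikolov et al. [NTZ13] extended this approach to $(\epsilon,\delta)$-differential privacy. The mechanisms of [HT10, BDKT12] sample from high-dimensional convex bodies and are not instances of LRM. Theorem 6.3 shows that no choice of decomposition can match their guarantees.

### 2.2 Matrix Mechanism and Low-Rank Mechanism

With Gaussian noise and $\mathcal L_2$ sensitivity, the search for a decomposition is a convex problem [YYZH16]. Edmonds et al. [ENU20] show that its optimum characterizes the squared error under approximate privacy, up to factors depending only on the privacy parameters.

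This also gives a bound for Laplace noise, since passing from $\mathcal L_2$ to $\mathcal L_1$ sensitivity loses a factor of at most $s$. One can instead convert only the top $\sqrt n$ directions and answer the rest from noisy unit counts. Together these give the factor $O(t)$, which we take as the benchmark.

For the $\mathcal L_1$ program itself, the solvers in [YZW+15, MMHM18] have no global guarantee. Sharp results exist for particular workloads. For prefix sums, Arkhipov and Kalinin [AK26] give improved decompositions, and Bhowmik and Hasan [BH26] determine the order of the optimum.

### 2.3 Related Techniques

Our inner loop adds residual directions greedily, as in the dictionary learning algorithm of Bhaskara and Tai [BT19]; see also [BHR16]. They use the fact that few nearly orthogonal vectors can correlate with one fixed vector, and so does our Lemma 5.1. Their guarantees concern approximate reconstruction, whereas LRM needs $W=BL$ exactly.

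Alternating a greedy phase with a rescaling, analyzed through a determinant, is familiar from conic feasibility algorithms [DVZ20]. Recursion on a subspace of half the dimension appears in [HT10, NTZ13]. The reduction to data-independent noise follows [BDKT12]. Section 6 combines the packing argument of [HT10] with a union bound in the style of Gluskin [Glu81].

## 3. Preliminaries

Section 3.1 defines the optimal error. Section 3.2 extracts from optimal mechanisms a noise distribution that is convenient for analysis.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The letters $C,c$ denote positive absolute constants.

### 3.1 $\epsilon$-Differential Privacy and the Optimal Error

A database is a vector $D\in\mathbb Z_{\ge0}^n$ of unit counts. Two databases are neighbors if they differ by one in a single count. A mechanism $M$ is $\epsilon$-differentially private if
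$$\Pr(M(D)\in A)\le e^\epsilon\Pr(M(D')\in A)$$
for all neighbors $D,D'$ and all measurable $A$.

A workload is a nonzero matrix $W\in\mathbb R^{m\times n}$ with columns $w_1,\dots,w_n$. Its rank is $s$, and $\kappa$ is the ratio of its largest to its smallest nonzero singular value. Put
$$t=t(W)=\min\{s,\lceil\sqrt n\rceil\},\qquad \mu(W)=\max_j|w_j|,$$
$$\mathrm{OPT}_\epsilon(W)=\inf_M\sup_D\mathbb E|M(D)-WD|^2,\qquad \Gamma(W)=\epsilon^2\,\mathrm{OPT}_\epsilon(W).$$
The infimum is over all $\epsilon$-differentially private mechanisms, including biased and data-dependent ones. Throughout, $0<\epsilon\le1$.

By post-processing, $\Gamma(\Pi W)\le\Gamma(W)$ for every orthogonal projection $\Pi$. In particular, $\Gamma$ is unchanged if we express $W$ in an orthonormal basis of its column space, so that it has full row rank.

### 3.2 Smooth Noise

Call a random vector *$W$-smooth* if it has a positive density $f$ with $f(x+\tau w_j)\le e^{|\tau|}f(x)$ for all $x$, all $j$ and all real $\tau$. This property survives the addition of an independent vector. It also survives an invertible linear map applied to both the vector and $W$.

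**Lemma 3.1.** *If $W$ has full row rank, there is a $W$-smooth random vector $X$ with $\operatorname{tr}\operatorname{Cov}X\le18\,\Gamma(W)$. Moreover,*
$$\mu(W)^2\le3\Gamma(W),\qquad \|W\|_F^2\le3\kappa\frac ns\,\Gamma(W).\tag{1}$$

*Proof.* Let $M_T$ have error at most $\mathrm{OPT}_\epsilon(W)+1/T$. Draw $D$ uniformly from $\{0,\dots,T\}^n$ and set $X_T=M_T(D)-WD$. Comparing $D$ with $D\mp e_j$ gives, for every continuous $g$ with values in $[0,1]$,
$$\mathbb E g(X_T\pm w_j)\le e^\epsilon\,\mathbb E g(X_T)+\frac1{T+1}.$$
The second moments are bounded, so a subsequence converges in law to some $X_0$ with $\mathbb E|X_0|^2\le\mathrm{OPT}_\epsilon(W)$. Center $X_0$ and let $\Sigma_0$ be its covariance.

The likelihood ratio $\ell$ of $X_0+w_j$ to $X_0$ lies in $[e^{-\epsilon},e^\epsilon]$. Hence, for every $y$,
$$\langle y,w_j\rangle^2=\big(\mathbb E[(\ell(X_0)-1)\langle y,X_0\rangle]\big)^2\le(e^\epsilon-1)^2y^T\Sigma_0y\le3\epsilon^2y^T\Sigma_0y .$$
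Thus $\Sigma_0$ is invertible, $w_j^T\Sigma_0^{-1}w_j\le3\epsilon^2$, and $|w_j|^2\le3\Gamma(W)$. We also recover the known singular value bound (cf. [LM13, ENU20]):
$$\|W\|_*^2\le\|\Sigma_0^{1/2}\|_F^2\,\|\Sigma_0^{-1/2}W\|_F^2\le3n\Gamma(W).$$
The largest singular value is at most $\kappa\|W\|_*/s$. So $\|W\|_F^2\le\kappa\|W\|_*^2/s$, and (1) follows.

Now let $X_1$ be $X_0$ plus an independent $N(0,\Sigma_0)$ vector. Its density $f$ is positive and smooth, and $|\ln f(x\pm w_j)-\ln f(x)|\le\epsilon$. The function $\ln f(x)+\frac12x^T\Sigma_0^{-1}x$ is the logarithm of a Laplace transform, so it is convex. Therefore
$$\pm\langle\nabla\ln f(x),w_j\rangle\le\ln f(x\pm w_j)-\ln f(x)+\tfrac12w_j^T\Sigma_0^{-1}w_j\le3\epsilon .$$
The vector $X=3\epsilon X_1$ is $W$-smooth and has covariance $18\epsilon^2\Sigma_0$. ∎

## 4. Workload Decomposition

Section 4.1 states the program and two elementary ways to build solutions. Section 4.2 shows that the program is hard.

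### 4.1 Optimization Program Formulation

Let $W=BL$ with $B\in\mathbb R^{m\times r}$ and $L\in\mathbb R^{r\times n}$. Following [YZW+15], write $\Phi(B)=\|B\|_F^2$ and $\Delta(L)=\max_j\sum_i|L_{ij}|$. LRM releases
$$B\big(LD+\mathrm{Lap}(\Delta(L)/\epsilon)^r\big).$$
It is $\epsilon$-differentially private. Its expected squared error is $2/\epsilon^2$ times the *cost* $\Phi(B)\Delta(L)^2$. After rescaling $B$ and $L$, the optimal cost is
$$\Phi^*(W)=\inf\{\Phi(B):\ W=BL,\ \Delta(L)\le1\},\tag{2}$$
where we leave $r$ unrestricted.

Let $K(B)=\{\sum_i\ell_ib_i:\sum_i|\ell_i|\le1\}$ be the *hull* of the columns $b_i$ of $B$. Then $B$ is feasible in (2) exactly when $K(B)$ contains every $w_j$. It follows that $\mu(W)^2\le\Phi^*(W)$, and that $\Phi^*(\Pi W)\le\Phi^*(W)$ for every orthogonal projection $\Pi$.

**Lemma 4.1.** *A matrix $W$ with $n$ columns and rank at most $s$ has a decomposition of cost at most $\mu(W)^2\min\{s^2,n\}$.*

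*Proof.* The choice $B=W$, $L=I$ costs at most $n\mu(W)^2$. Alternatively, let the columns of $B$ be an orthonormal basis of the column space and let $L=B^TW$. Then $\Phi(B)\le s$ and $\Delta(L)\le\sqrt s\,\mu(W)$. ∎

The next lemma is the usual cube-root allocation of the privacy budget (e.g., [CPS+12]).

**Lemma 4.2.** *Decompositions of matrices $W_i$ with costs $c_i>0$ yield a decomposition of $\sum_iW_i$ with cost at most $(\sum_ic_i^{1/3})^3$.*

*Proof.* Normalize so that $\Delta(L_i)=1$, and put $\pi_i=c_i^{1/3}/\sum_kc_k^{1/3}$. Place the matrices $B_i/\pi_i$ side by side and stack the matrices $\pi_iL_i$. The sensitivity is at most 1, and $\Phi=\sum_ic_i/\pi_i^2$ equals the stated bound. ∎

### 4.2 Hardness of the Program

A *dictionary* for a set is a finite or square-summable sequence $(b_i)$ whose hull contains the set. Its cost is $\sum_i|b_i|^2$. Such a hull is always compact.

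In the plane, let $\mathcal E=(e_1,e_2)$ be the standard basis. Let $\mathcal F=(f_1,f_2)$, where $f_1=(\frac45,\frac35)$ and $f_2=(-\frac35,\frac45)$. The octagon $O=K(\mathcal E)\cap K(\mathcal F)$ has rational vertices, and its eight sides touch the disc of radius $1/\sqrt2$.

**Lemma 4.3.** *Every dictionary for $O$ costs at least 2. If it costs exactly 2, its nonzero vectors form $\mathcal E$ or $\mathcal F$, up to signs and order.*

*Proof.* Suppose that $k$ vectors are longer than $1/\sqrt2$, with lengths $\sec(\alpha_i)/\sqrt2$. Such a vector has $|\langle b_i,u\rangle|\ge1/\sqrt2$ for unit vectors $u$ on two opposite closed arcs of length $2\alpha_i$. All shorter vectors together reach this value in only finitely many directions.

Since the hull contains the disc, these arcs cover the circle. Hence $\sum_i\alpha_i\ge\pi/2$ and $k\ge2$. By convexity of $\sec^2$, the cost is at least $\frac k2\sec^2\frac\pi{2k}$. This equals 2 for $k=2,3$ and exceeds 2 for $k\ge4$.

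If the cost is 2, the arcs have equal length and tile the circle, and there are no other nonzero vectors. The hull is then a square or a regular hexagon circumscribed about the disc. It contains $O$, so its points of tangency are among those of $O$. The polar angles of the latter take two values modulo $90^\circ$, whereas a regular hexagon needs three. So the hull is $K(\mathcal E)$ or $K(\mathcal F)$. ∎

Give each Boolean variable its own coordinate plane, containing a copy of $O$. Represent its positive literal by $e_1$ and its negative literal by $f_1$ in that plane. Represent a clause with literal vectors $z_1,z_2,z_3$, on distinct variables, by
$$y=\tfrac5{19}(z_1+z_2+z_3).$$

An assignment selects $\mathcal E$ for each true variable and $\mathcal F$ for each false one. In the resulting orthonormal basis, a true literal has $\mathcal L_1$ norm 1 and a false literal has $\mathcal L_1$ norm $7/5$. So $y$ has $\mathcal L_1$ norm at most 1 if the clause is satisfied, and $21/19$ otherwise.

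We *decode* a dictionary as follows. A variable is true if the projection of the hull to its plane is closer to $K(\mathcal E)$ than to $K(\mathcal F)$ in Hausdorff distance, and false otherwise.

**Lemma 4.4.** *There is $\eta_0>0$ with the following property. Every dictionary in $\mathbb R^6$ for a clause vector and its three octagons, of cost at most $6+\eta_0$, decodes to an assignment that satisfies the clause.*

*Proof.* First suppose the cost is at most 6. It is the sum of the costs of the three planar projections, so each projection is $\mathcal E$ or $\mathcal F$ by Lemma 4.3.

Let $b,b'$ be the two vectors with nonzero projection to a given plane. The projections of $(b\pm b')/2$ lie in $O$, hence in the hull. Any representation of them must put coefficients $\frac12$ and $\pm\frac12$ on $b$ and $b'$, which leaves no weight for other vectors. So $(b\pm b')/2$ lie in the plane, and so do $b$ and $b'$. The dictionary is therefore the basis of an assignment. Its hull contains $y$, so that assignment satisfies the clause.

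If no $\eta_0$ works, then for one of the finitely many clause types there are dictionaries with costs at most 7 and tending to 6, all of which decode to the falsifying assignment. Sort each by decreasing length, so that $|b_i|^2\le7/i$. A subsequence then converges uniformly in $i$, and its hulls converge in Hausdorff distance. By Fatou's lemma the limit is a dictionary of cost at most 6, so it is the basis of a satisfying assignment. Late members of the subsequence decode to that assignment, a contradiction. ∎

**Theorem 4.5. Hardness of workload decomposition.** *For some constant $c>0$, it is NP-hard to approximate $\Phi^*(W)$ within a factor $1+c$. This holds even when the entries of $W$ come from a fixed finite set of rationals.*

*Proof.* Consider formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\zeta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\zeta$ fraction of the clauses [Fei98].

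Given such a formula on $\nu$ variables, let the columns of $W$ be the vertices of the $\nu$ octagons and the clause vectors. A satisfying assignment gives $\Phi^*(W)\le2\nu$.

Conversely, take a dictionary of cost at most $(2+\eta)\nu$. Write the cost of its projection to the plane of variable $v$ as $2+x_v$. Then $x_v\ge0$ and $\sum_vx_v\le\eta\nu$. Apply Lemma 4.4 to the projection onto the three planes of a clause. If the decoded assignment falsifies the clause, its three values $x_v$ sum to more than $\eta_0$. So at most $5\eta\nu/\eta_0$ of the $5\nu/3$ clauses are falsified. Any fixed $0<\eta<\zeta\eta_0/3$ gives the required gap. ∎

## 5. Solving for a Near-Optimal Workload Decomposition

Section 5.1 describes the algorithm. Section 5.2 bounds the number of its iterations, and Section 5.3 derives the error bounds.

### 5.1 Solution Based on Greedy Covering and Rescaling

Let $W$ have full row rank and $t=t(W)\ge2$. Set
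$$R=t^{1/3},\qquad p=\lceil t^{4/3}\rceil .$$
The inner loop looks for a small polytope that comes within distance 1 of every column of a rescaled workload $\widetilde W$.

> **Algorithm 1: Greedy Covering.** For $k=1,\dots,p$:
> 1. Let $C_k=R\cdot\operatorname{conv}\{0,\pm u_1,\dots,\pm u_{k-1}\}$.
> 2. If every column of $\widetilde W$ is within distance 1 of $C_k$, return the *cover* $u_1,\dots,u_{k-1}$.
> 3. Otherwise pick a column $a_k$ at distance more than 1. Let $x$ be its nearest point in $C_k$, and put $u_k=(a_k-x)/|a_k-x|$.
>
> If the loop finishes, return the *witness* $(a_k,u_k)_{k\le p}$.

For a witness, let $h_k=\langle a_k,u_k\rangle$ and $\bar h=\frac1p\sum_kh_k$. The nearest point $x$ maximizes $\langle\cdot,u_k\rangle$ over $C_k$. Hence
$$h_k\ge1,\qquad|\langle u_i,u_k\rangle|\le h_k/R\quad(i<k).\tag{3}$$
A witness defines a positive semidefinite matrix $P$ of trace 1 by
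$$N=\frac1p\sum_ka_ku_k^T,\qquad A=(NN^T)^{1/2},\qquad P=\frac A{\operatorname{tr}A}.$$
The outer loop uses $P$ to rescale the workload.

> **Algorithm 2: Rescaling.** For $\theta=2^i\mu(W)/t$, with $i=0,1,2,\dots$:
> 1. Set $S=\theta^2I$.
> 2. Repeat the following $\lfloor t/2\rfloor+1$ times. Run Algorithm 1 on $\widetilde W=S^{-1/2}W$. If it finds a cover, return $\theta$, $S$ and the cover. Otherwise update $S\leftarrow S^{1/2}(I+P)S^{1/2}$.

Algorithm 2 stops at the latest when $\theta\ge\mu(W)$, since the empty cover then succeeds.

### 5.2 Convergence Analysis

We compare $S$ with a matrix that the algorithm never sees. Let $\sigma^2=(\ln t)/1728$. A *reference matrix* for a workload $\widetilde W$ is a matrix of one of two forms:

- **(a)** $\Sigma=\frac{16}RBB^T$, where $\widetilde W=BL$ and $\Delta(L)\le1$;
- **(b)** $\Sigma=\sigma^{-2}\operatorname{Cov}X$, where $X$ is $\widetilde W$-smooth.

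The next two lemmas show that, if $\operatorname{tr}\Sigma\le t/2$, then every witness satisfies
$$\operatorname{tr}\big((I+\Sigma)^{-1}P\big)\le\tfrac12.\tag{4}$$
In words, each update enlarges $S$ substantially in directions where the reference matrix is large.

Both proofs start from the polar decomposition $N=AV$, with $V$ orthogonal. The unit vectors $v_k=Vu_k$ have the same inner products as the $u_k$, and $A=NV^T=\frac1p\sum_ka_kv_k^T$. So for every symmetric $H$,
$$\operatorname{tr}(HA)=\frac1p\sum_k\langle Ha_k,v_k\rangle,\qquad\operatorname{tr}A=\|N\|_*\ge\operatorname{tr}N=\bar h\ge1.\tag{5}$$
To prove (4), it therefore suffices to show that $\operatorname{tr}(HA)\le\bar h/2$ for $H=(I+\Sigma)^{-1}$.

**Lemma 5.1.** *Inequality (4) holds if $\Sigma$ has form (a) and $\operatorname{tr}\Sigma\le t/2$.*

*Proof.* Let $b_i'$ be the columns of $HB$. A singular value $x$ of $B$ becomes $x/(1+16x^2/R)\le\min\{x,\sqrt R/8\}$ in $HB$. Hence
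$$|b_i'|^2\le\frac R{64},\qquad\sum_i|b_i'|^2\le\Phi(B)=\frac R{16}\operatorname{tr}\Sigma\le\frac p{32}.$$

Since $a_k\in K(B)$, we have $\langle Ha_k,v_k\rangle\le y_k$, where $y_k=\max_i|\langle b_i',v_k\rangle|$. Call $k$ *bad* if $y_k>h_k/4$, and assign each bad $k$ to an index $i$ attaining this maximum. Let $I_i$ be the set assigned to $i$, and let $Y_i=\sum_{k\in I_i}y_k$. Then
$$|I_i|\le\sum_{k\in I_i}h_k\le4Y_i.$$
For suitable signs, $Y_i=\langle b_i',\sum_{k\in I_i}\pm v_k\rangle$. By Cauchy–Schwarz and (3),
$$Y_i^2\le|b_i'|^2\Big(|I_i|+\frac{2|I_i|}R\sum_{k\in I_i}h_k\Big)\le|b_i'|^2\Big(4Y_i+\frac{32Y_i^2}R\Big)\le4|b_i'|^2Y_i+\frac{Y_i^2}2 .$$
So $Y_i\le8|b_i'|^2$, and the bad indices contribute at most $p/4$ to $\sum_ky_k$. By (5), $\operatorname{tr}(HA)\le\bar h/4+1/4\le\bar h/2$. ∎

The second lemma is the source of the logarithmic gain. It splits a Gaussian variable into a part that is small in $L_1$ and a part that decorrelates quickly.

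**Lemma 5.2.** *Inequality (4) holds if $\Sigma$ has form (b) and $\operatorname{tr}\Sigma\le t/2$.*

*Proof.* **Step 1: Gaussian smoothing.** Let $G$ be a standard Gaussian vector independent of $X$. Put $Y=X+\sigma G$ and $Z=\mathbb E[G\mid Y]$. Differentiating the density $f_Y$ gives Tweedie's formula $Z=-\sigma\nabla\ln f_Y(Y)$. Since $Y$ is $\widetilde W$-smooth,
$$|\langle Z,a_k\rangle|\le\sigma\quad\text{for all }k.\tag{6}$$

Let $J=\mathbb EZZ^T=\mathbb EZG^T$. The best affine predictor of $G$ from $Y$ has covariance $\sigma^2(\operatorname{Cov}X+\sigma^2I)^{-1}=H$. It is an orthogonal projection of $Z$ in $L_2$. Hence
$$H\preceq J\preceq I,\qquad\operatorname{tr}(I-J)\le\operatorname{tr}(I-H)\le\operatorname{tr}\Sigma\le t.$$
The variables $g_k=\langle G,v_k\rangle$ are standard normal. Since $A\succeq0$, (5) gives
$$\operatorname{tr}(HA)\le\operatorname{tr}(JA)=\frac1p\sum_k\mathbb E[\langle Z,a_k\rangle g_k].\tag{7}$$

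**Step 2: Splitting $g_k$.** Put $\beta=24\sigma$, so that $e^{\beta^2}=t^{1/3}$. In terms of the probabilists' Hermite polynomials, define
$$\chi_b(x)=\frac{e^{-b^2/2}\sinh(bx)}b=\sum_{q\text{ odd}}\frac{b^{q-1}}{q!}\mathrm{He}_q(x).$$
For standard normal $g$ we have $\mathbb E|\chi_b(g)|\le e^{-b^2/2}\,\mathbb E\cosh(bg)/b=1/b$. Let
$$\varphi=\frac{4\chi_{\beta/2}-\chi_\beta}3,\qquad\psi(x)=x-\varphi(x)=\sum_{q\ge5\text{ odd}}\frac{(1-2^{3-q})\beta^{q-1}}{3\,q!}\mathrm{He}_q(x).$$
Let $g,g'$ be jointly Gaussian standard normal variables with correlation $\rho$. Then $\mathbb E\,\mathrm{He}_q(g)\mathrm{He}_{q'}(g')$ equals $q!\rho^q$ if $q=q'$, and 0 otherwise. Therefore
$$\mathbb E|\varphi(g)|\le\frac3\beta,\qquad\mathbb E[g\psi(g)]=0,\qquad|\mathbb E\psi(g)\psi(g')|\le\frac{e^{\beta^2}}{9\beta^2}|\rho|^5.\tag{8}$$

**Step 3: Bounding the sum.** By (6), a term of (7) with $h_k\ge8\sigma$ is at most $\sigma\le h_k/8$. Let $\Lambda$ be the set of the remaining indices. By (3), distinct $i,k\in\Lambda$ satisfy $|\langle v_i,v_k\rangle|\le\beta/(3R)$.

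For $k\in\Lambda$, write $g_k=\varphi(g_k)+\psi(g_k)$. By (6) and (8),
$$\mathbb E[\langle Z,a_k\rangle\varphi(g_k)]\le3\sigma/\beta=1/8 .$$

For the $\psi$ part, put $\xi=J^{-1/2}(Z-JG)$ and $c_k=J^{1/2}a_k$. Then $\mathbb E\xi\xi^T=I-J$, so $\mathbb E|\xi|^2\le t$. Also $|c_k|^2=\mathbb E\langle Z,a_k\rangle^2\le\sigma^2$. The difference $\langle Z,a_k\rangle-\langle\xi,c_k\rangle$ is linear in $G$, so it is orthogonal to $\psi(g_k)$ by (8). Cauchy–Schwarz now gives
$$
\begin{aligned}
\frac1p\sum_{k\in\Lambda}\mathbb E[\langle Z,a_k\rangle\psi(g_k)]
&=\frac1p\,\mathbb E\Big\langle\xi,\sum_{k\in\Lambda}\psi(g_k)c_k\Big\rangle\\
&\le\frac{\sqrt t}p\cdot\frac{\sigma e^{\beta^2/2}}{3\beta}\Big(p+p^2\Big(\frac\beta{3R}\Big)^5\Big)^{1/2}\\
&\le\frac1{72}\Big(1+(\beta/3)^5e^{-\beta^2}\Big)^{1/2}<\frac18 .
\end{aligned}
$$
The last line uses $te^{\beta^2}=t^{4/3}\le p$ and $t^{4/3}/R^5=e^{-\beta^2}$. Altogether, $\operatorname{tr}(HA)\le\bar h/8+1/4\le\bar h/2$. ∎

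**Lemma 5.3. Convergence of Algorithm 2.** *For every reference matrix $\Sigma$ of $W$, the value $\theta$ returned by Algorithm 2 satisfies*
$$\theta^2t^2\le\max\{\mu(W)^2,\ 48\,t\operatorname{tr}\Sigma\}.$$

*Proof.* Since $\theta$ starts at $\mu(W)/t$ and doubles, it suffices to show that a cover is found whenever $\theta^2\ge12\operatorname{tr}\Sigma/t$. Consider the potential
$$F(S)=\ln\det(S+\Sigma)-\ln\det S\ge0.$$
Initially $F\le\operatorname{tr}\Sigma/\theta^2\le t/12$.

At all times $S\succeq\theta^2I$. So $\widetilde\Sigma=S^{-1/2}\Sigma S^{-1/2}$ has trace at most $t/12$, and it is a reference matrix for $S^{-1/2}W$. By concavity of $\ln\det$ and Lemma 5.1 or 5.2, an update changes $F$ by
$$\ln\frac{\det(I+\widetilde\Sigma+P)}{\det(I+\widetilde\Sigma)}-\ln\det(I+P)\le\operatorname{tr}\big((I+\widetilde\Sigma)^{-1}P\big)-\ln(1+\operatorname{tr}P)\le\frac12-\ln2<-\frac16 .$$
Hence at most $t/2$ updates can occur, and one of the $\lfloor t/2\rfloor+1$ runs finds a cover. ∎

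### 5.3 Error Bounds

A cover yields a cheap decomposition of $W$ outside a subspace of small dimension.

**Lemma 5.4.** *The output of Algorithm 2 determines an orthogonal projection $\Pi$ of rank at most $t/2$ and a decomposition of $(I-\Pi)W$ with cost at most*
$$C\min\Big\{\frac t{\ln(2t)}\Gamma(W),\ t^{2/3}\Phi^*(W)\Big\}.$$

*Proof.* Each update increases $\ln\det S$ by at most $\operatorname{tr}P=1$. So $\ln\det(S/\theta^2)\le t/2$, while $S\succeq\theta^2I$. Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue above $e\theta^2$. Then $\Pi$ has rank at most $t/2$, and $T=(I-\Pi)S^{1/2}$ has spectral norm at most $\sqrt e\,\theta$.

Let $U$ have the vectors of the cover as its columns; there are at most $t^{4/3}$ of them. Taking nearest points gives $S^{-1/2}W=RUL'+W'$, with $\Delta(L')\le1$ and $\mu(W')\le1$. Therefore
$$(I-\Pi)W=(RTU)L'+TW'.$$
The first term costs at most $e\theta^2R^2t^{4/3}=e\theta^2t^2$. The second costs at most $e\theta^2t^2$ by Lemma 4.1. By Lemma 4.2, their sum costs at most $8e\theta^2t^2$.

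Now apply Lemma 5.3 twice. Lemma 3.1 provides a reference matrix of form (b) with trace at most $C\Gamma(W)/\ln t$, and it gives $\mu(W)^2\le3\Gamma(W)$. Near-optimal solutions of (2) provide reference matrices of form (a) with trace arbitrarily close to $16\Phi^*(W)/t^{1/3}$, and $\mu(W)^2\le\Phi^*(W)$. ∎

> **Algorithm 3: Workload Decomposition.** Set $W_0=W$. For $i=0,1,\dots$, while $t(W_i)\ge2$:
> 1. Run Algorithm 2 on $W_i$, expressed in an orthonormal basis of its column space.
> 2. Decompose $(I-\Pi_i)W_i$ by Lemma 5.4, and set $W_{i+1}=\Pi_iW_i$.
>
> Decompose the last $W_i$, which has rank at most 1, by Lemma 4.1. Combine all nonzero pieces by Lemma 4.2. Return the result or $(B,L)=(W,I)$, whichever costs less.

**Theorem 5.5. Utility of Algorithm 3.** *For every workload $W$, Algorithm 3 returns an exact decomposition $W=BL$ with the following properties.*

*(i) For every $0<\epsilon\le1$, the expected squared error of LRM with this decomposition is at most*
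$$C\min\Big\{\frac t{\ln(2t)},\ \kappa\frac ns\Big\}\cdot\mathrm{OPT}_\epsilon(W).$$

*(ii) Its cost is at most $C\,t^{2/3}\,\Phi^*(W)$.*

*Proof.* The pieces sum to $W$. Let $t_i=t(W_i)$. Since $t_{i+1}\le\operatorname{rank}\Pi_i\le t_i/2$, we have $t_i\le2^{-i}t$. Orthogonal projections increase neither $\Gamma$ nor $\Phi^*$. Moreover, $\sqrt x/\ln(2x)\le2\sqrt y/\ln(2y)$ for $1\le x\le y$. By Lemma 5.4, piece $i$ therefore costs at most
$$C\,2^{-i/2}\min\Big\{\frac t{\ln(2t)}\Gamma(W),\ t^{2/3}\Phi^*(W)\Big\}.$$
This also holds for a final piece of rank 1, which has $t_i=1$ and costs at most $\mu(W_i)^2$.

The cube roots of these bounds form a geometric series. Lemma 4.2 thus gives (ii) and the first bound in (i). The second bound in (i) follows from (1), because $(W,I)$ costs $\|W\|_F^2$. ∎

**Complexity Analysis.** We work with exact real arithmetic. We treat singular value decompositions and nearest-point computations in polytopes, which are convex quadratic programs, as polynomial-time primitives. Algorithm 2 tries $O(\log t)$ scales and makes $O(t)$ calls to Algorithm 1 for each. Every call computes at most $np$ nearest points. Since $t_i$ halves, Algorithm 3 computes $O(nt^{7/3}\log t)$ nearest points in total. Its output has $r=O(t^2)$ intermediate queries. It reads neither the database nor $\epsilon$.

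## 6. Tightness of the Error Bound

We show that for random sign queries every decomposition is expensive, while another mechanism is accurate. Throughout, $d\ge6$, $n=d^2$, and the columns of $W$ lie in $\{\pm1/\sqrt d\}^d$.

**Lemma 6.1. Cost lower bound.** *Some such $W$ has $\Phi^*(W)\ge\alpha d^2$, where $\alpha=10^{-4}$.*

*Proof.* Choose the columns independently and uniformly. Suppose that $K(B)$ contains all of them and $\Phi(B)\le\alpha d^2$. Delete the columns of $B$ shorter than $1/8$, and round the remaining entries toward zero to multiples of $1/(8\sqrt d)$. The resulting matrix $B'$ has $\Phi(B')\le\alpha d^2$, and every $w_j$ is within $1/8$ of $K(B')$.

Pad $B'$ with zeros to $\lfloor64\alpha d^2\rfloor$ columns. Then $8\sqrt d\,B'$ is an integer matrix with at most $\nu=64\alpha d^3$ entries, whose squares sum to at most $\nu$. The number of such matrices is at most
$$e^\nu\Big(\sum_{z\in\mathbb Z}e^{-z^2}\Big)^\nu\le e^{2\nu}.$$

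Fix one such $B'$, and let $X$ be $B'$ times a vector of independent $\mathrm{Lap}(1)$ variables. Then $\mathbb E|X|^2\le2\alpha d^2$, so $\Pr(|X|\le2\sqrt\alpha\,d)\ge1/2$. Shifting the Laplace vector shows that, for every $y\in K(B')$,
$$\Pr\big(|X-\tfrac d8y|\le2\sqrt\alpha\,d\big)\ge\tfrac12e^{-d/8}.$$
These events are disjoint for points more than $32\sqrt\alpha=0.32$ apart. So $K(B')$ is covered by at most $2e^{d/8}$ balls of radius $0.32$. Its $1/8$-neighborhood is covered by the concentric balls of radius $1/2$.

A unit vector $w$ within $1/2$ of a point $z$ satisfies $\langle w,z/|z|\rangle\ge\sqrt3/2$. For a random column this has probability at most $e^{-3d/8}$, by Hoeffding's inequality. So each column lies in the neighborhood with probability at most $2e^{-d/4}\le e^{-d/8}$.

By independence and a union bound over $B'$, the probability that any such $B$ exists is at most $\exp(128\alpha d^3-d^3/8)<1$. ∎

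Bounds of the following kind go back to [HT10]. We include a short proof for squared error.

**Lemma 6.2. Error upper bound.** *If $W\in\mathbb R^{d\times n}$ has columns of unit length, then $\Gamma(W)\le32\,d\ln(2n)+32$.*

*Proof.* Let $\mathbb B$ be the Euclidean unit ball and $K=K(W)$. For a standard Gaussian vector $G$,
$$\mathbb E\max_j|\langle w_j,G\rangle|\le\sqrt{2\ln(2n)},\qquad\mathbb E|G|\ge\sqrt{d/2}.$$
So the support function of $K$ has spherical mean at most $\omega=2\sqrt{\ln(2n)/d}$.

Urysohn's inequality states that a convex body whose support function has spherical mean $a$ has volume at most $a^d\operatorname{Vol}(\mathbb B)$. With $\rho=2d\omega/\epsilon$, it gives
$$\operatorname{Vol}(\rho\mathbb B+\tau K)\le(1+\tau\omega/\rho)^d\operatorname{Vol}(\rho\mathbb B)\le e^{\epsilon\tau/2}\operatorname{Vol}(\rho\mathbb B).$$

Let $g(x)=\inf\{\tau\ge0:x\in\rho\mathbb B+\tau K\}$, and let $X$ have density proportional to $e^{-\epsilon g}$. Since $g(x\pm w_j)\le g(x)+1$, releasing $WD+X$ is $\epsilon$-differentially private.

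The normalizing constant is at least $\operatorname{Vol}(\rho\mathbb B)$, and $g^2e^{-\epsilon g}\le\int_g^\infty\epsilon\tau^2e^{-\epsilon\tau}d\tau$. By Fubini's theorem,
$$\mathbb E\,g(X)^2\le\int_0^\infty\epsilon\tau^2e^{-\epsilon\tau/2}\,d\tau=\frac{16}{\epsilon^2}.$$
Finally $|X|\le\rho+g(X)$, so $\mathbb E|X|^2\le2\rho^2+32/\epsilon^2$, which is the claimed bound. ∎

**Theorem 6.3. The optimality gap of LRM.** *Let $1\le s\le n$, $t=\min\{s,\lceil\sqrt n\rceil\}$ and $0<\epsilon\le1$. Over all workloads with $n$ columns and rank at most $s$,*
$$\sup_W\frac{2\Phi^*(W)/\epsilon^2}{\mathrm{OPT}_\epsilon(W)}=\Theta\Big(\frac t{\ln(2t)}\Big),$$
*with absolute implied constants.*

*Proof.* The upper bound follows from Theorem 5.5(i), since $t/\ln(2t)$ is nondecreasing on the positive integers.

For the lower bound, let $d=\min\{s,\lfloor\sqrt n\rfloor\}\ge t/2$. The ratio is always at least 1, which suffices if $d<6$. Otherwise, pad the workload of Lemma 6.1 with zero columns. By Lemmas 6.1 and 6.2, its ratio is at least
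$$\frac{2\alpha d^2}{32d\ln(2d^2)+32}\ge\frac{c\,t}{\ln(2t)}.\qquad∎$$

## 7. Conclusions and Future Work

In the worst case, restricting to Laplace noise on a decomposed workload increases the squared error by a factor $\Theta(t/\log t)$, and a polynomial-time algorithm meets this bound on every workload. The same algorithm is within $O(t^{2/3})$ of the best decomposition.

The approximability of program (2) remains open between a constant and $t^{2/3}$. Our guarantees are asymptotic: we have not optimized the constants or evaluated the algorithm experimentally. Its output is a feasible starting point for existing local solvers, and keeping the cheaper of the two results preserves both guarantees.

## References

- [AK26] P. Arkhipov, N. P. Kalinin. Improved error bounds for pure differentially private continual counting via matrix factorization. arXiv:2607.08963.
- [BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.
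- [BH26] A. Bhowmik, M. Hasan. Costs of arbitrary real matrix factorizations for pure-DP continual counting. arXiv:2607.28703.
- [BHR16] A. Blum, S. Har-Peled, B. Raichel. Sparse approximation via generating point sets. SODA 2016.
- [BT19] A. Bhaskara, W. M. Tai. Approximate guarantees for dictionary learning. COLT 2019.
- [CPS+12] G. Cormode, C. Procopiuc, D. Srivastava, E. Shen, T. Yu. Differentially private spatial decompositions. ICDE 2012.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DVZ20] D. Dadush, L. Végh, G. Zambelli. Rescaling algorithms for conic feasibility. Math. Oper. Res., 2020.
- [ENU20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
- [Fei98] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.
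- [Glu81] E. Gluskin. The diameter of the Minkowski compactum is approximately equal to n. Funct. Anal. Appl., 1981.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [LHR+10] C. Li, M. Hay, V. Rastogi, G. Miklau, A. McGregor. Optimizing linear counting queries under differential privacy. PODS 2010.
- [LM13] C. Li, G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. ICDT 2013.
- [MMHM18] R. McKenna, G. Miklau, M. Hay, A. Machanavajjhala. Optimizing error of high-dimensional statistical queries under differential privacy. PVLDB, 2018.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- [YYZH16] G. Yuan, Y. Yang, Z. Zhang, Z. Hao. Convex optimization for linear query processing under approximate differential privacy. KDD 2016.
- [YZW+15] G. Yuan, Z. Zhang, M. Winslett, X. Xiao, Y. Yang, Z. Hao. Optimizing batch linear queries under exact and approximate differential privacy. ACM TODS, 2015. arXiv:1502.07526.
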